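\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{rmq}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\1}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Limit laws for $k$-means with Fermat distances]{Limit laws for $k$-means with Fermat distances:\\ uniform samples in dimension six and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limit law of the $k$-means of a sample when the metric is the Fermat distance learned from that same sample. The sample is uniform on a convex body of dimension $\ell\ge6$, and for $k\ge2$ the population $k$-means are assumed unique and non-degenerate. After a deterministic centering, the fluctuations have exact order $n^{-1/(2\ell)}$. For $k=1$ the limit is an isotropic Gaussian law, whatever the shape of the body. For general $k$ it is the solution of an optimization problem over $k$ Poisson processes. In the same dimensions we prove that the barycenter of the ball of radius $t$ in Euclidean first passage percolation, divided by $\sqrt t$, is asymptotically Gaussian. These laws come from extreme values. The main step is a Gumbel limit theorem for passage times averaged over their endpoint.
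\end{abstract}

\maketitle

\section{Introduction}

Clustering is often carried out with a distance that has itself been estimated from the data. A standard example is the empirical Fermat distance, the least value of $\sum_i|z_{i+1}-z_i|^\alpha$ over paths through the sample, where $\alpha>1$. On a Poisson process this is the Euclidean first passage percolation model of Howard and Newman \cite{HN}. Its convergence to a density-weighted geodesic distance was proved in \cite{HDH,GJS}, and local rates were obtained in \cite{GLMM}.

For a known metric, the asymptotic theory of $k$-means has two parts. Pollard first proved consistency \cite{Pollard81} and then a central limit theorem at scale $n^{-1/2}$ \cite{Pollard82}. See \cite{BP} for Fr\'echet means on manifolds. For learned metrics, the first part is due to Groisman, Jonckheere, Serres and Sued \cite{GJSS}. They showed that $k$-means are stable under measured Gromov--Hausdorff convergence, and deduced consistency for Fermat distances and for the barycenters of balls in lattice first passage percolation.

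This paper concerns the second part. The classical route is to linearize the objective and apply a limit theorem to its gradient. That route is closed here, because the learned objective is rough at the scale of the sample, and because the available estimates for the distance itself are bounds rather than limit laws.

Nevertheless, the centers have a limit law. Let $b_n$ be the barycenter, for the empirical Fermat distance, of $n$ uniform points in a convex body of $\R^\ell$, with $\ell\ge6$. We prove that
\begin{equation}\label{eq:intro}
n^{1/(2\ell)}(b_n-a_n)\ \Longrightarrow\ N\Big(0,\frac{1}{2\lambda}I\Big).
\end{equation}
Here $\lambda\in(0,\infty)$ is a large deviation rate. The point $a_n$ is deterministic and lies within $n^{-1/(2\ell)+o(1)}$ of the population barycenter. It equals that barycenter if the body is centrally symmetric. Theorem \ref{thm:fermat} gives the limit for every $k$, under Pollard's uniqueness and non-degeneracy conditions. Theorem \ref{thm:fpp} is the analogue of \eqref{eq:intro} for the balls of Euclidean first passage percolation. We know of no earlier limit law in either setting. Non-uniform densities, curved manifolds and dimensions $\ell\le5$ are not treated.

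The mechanism is as follows. Rescale the sample to unit density, so that the body has size $L=n^{1/\ell}$. In high dimension, averaging over endpoints cancels the fluctuations of the passage times, except for those created near the candidate center $x$. The objective then looks like $|x|^2/L-W(x)$, where $W$ is stationary and essentially local. The winning center is a point with unusually fast connections to its surroundings. If the tail of $W$ is exponential with rate $\lambda$, the chance that $x$ wins is proportional to $e^{-\lambda|x|^2/L}$, which is \eqref{eq:intro}. A large deviation estimate is not precise enough for this argument. One needs the ratio of the tails at two levels that differ by a constant, and proving that this ratio converges is the main difficulty.

Several ingredients come from earlier work. We use the concentration estimate and the straightness argument of \cite{HN}. Averaging passage times to reduce influences goes back to \cite{BKS}, and is combined with straightness in \cite{AB}. Continuity estimates in the endpoints appear in \cite{DW,AB}. Lower tails of passage times were studied by Kesten \cite{Kesten}, and by Verges \cite{Verges} for the whole metric. Our networks of fast paths are in that spirit. Ehrhard's inequality \cite{Ehrhard} is a known source of regularity for the law of a convex function of Gaussian variables, see for instance \cite{PV}. To use it, we locate Gaussian variables inside the Poisson process in which passage times are concave, and we show that they take part in the large deviation.

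Section \ref{sec:main} states and proves the extreme value theorem for averaged passage times. Section \ref{sec:app} applies it to Fermat distances and to first passage percolation.

\section{Main results and proofs}\label{sec:main}

\subsection{Extremes of averaged passage times}

Fix $\ell\ge6$ and $\alpha>1$, and let $\omega$ be a Poisson process of unit intensity on $\R^\ell$. We write $B(x,r)$ for Euclidean balls and $B(r)=B(0,r)$. A path from $x$ to $y$ is a sequence $z_0=x,\dots,z_m=y$ whose intermediate vertices belong to $\omega$. Its cost is $\mathsf c^{-1}\sum_i|z_{i+1}-z_i|^\alpha$, where $\mathsf c\in(0,\infty)$ is the time constant of \cite{HN}. The least cost is denoted by $T(x,y)$, and a path attaining it is a geodesic. Put
\[
\Delta(x,y)=T(x,y)-|x-y|.
\]
By \cite[Theorem 2.1 and (4.3)]{HN}, for every $\varepsilon>0$ there is $c>0$ such that
\begin{equation}\label{eq:HN}
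\PP\big(|\Delta(0,x)|>|x|^{1/2+\varepsilon}\big)\le \exp(-|x|^c)\qquad\text{for large }|x|.
\end{equation}
(In \cite{HN} the endpoints are moved to their nearest Poisson points. This changes $T$ by a variable with a stretched exponential tail, since a large change requires a large empty ball near an endpoint.)

Let $V\subset\R^\ell$ be a convex body with barycenter $0$. For large $L$ define
\[
\varphi_L(y)=\frac{2|y|}{L}\,\1\{y\in LV,\ |y|>L^{1/4}\},\qquad \nu_L(dy)=L^{-\ell}\varphi_L(y)\,dy .
\]
The small ball is removed only for convenience. With $\theta_y=y/|y|$, we have
\begin{equation}\label{eq:nu}
\int\theta_y\,\nu_L(dy)=0,\qquad L^{-\ell}\int|\varphi_L(y-x)-\varphi_L(y)|\,dy\le C|x|/L.
\end{equation}
The field that we study is
\[
W(x)=\operatorname{med}F(0)-F(x),\qquad\text{where}\quad F(x)=\int T(x,x+y)\,\nu_L(dy)
\]
and med denotes a median. It is stationary, and it increases when points are added to $\omega$.

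\begin{thm}\label{thm:main}
Let $\ell\ge6$ and $\alpha>1$. There are $\lambda=\lambda(\ell,\alpha,V)\in(0,\infty)$ and numbers $u_L\sim\frac{\ell}{2\lambda}\log L$ such that, for all disjoint cubes $I_1,\dots,I_m\subset\R^\ell$ and all $t_1,\dots,t_m\in\R$,
\[
\lim_{L\to\infty}\PP\Big(\max_{x\in\omega\cap\sqrt L I_i}W(x)\le u_L+t_i\ \text{ for all } i\Big)=\exp\Big(-\sum_i|I_i|e^{-\lambda t_i}\Big).
\]
\end{thm}

Thus the most central points behave like those of a Poisson process with intensity $\lambda e^{-\lambda v}\,dx\,dv$ on $\R^\ell\times\R$. The applications use the following consequence. Take $k$ bodies $V_j$, with fields $W_j$ and rates $\lambda_j$, and a positive definite matrix $H$ of size $k\ell$. Take $k$ independent Poisson processes with intensities $\lambda_je^{-\lambda_jv}\,dx\,dv$. Choose one point $(x_j,v_j)$ from each so as to maximize $\sum_jv_j-\frac12x\cdot Hx$. The maximizer exists and is unique almost surely. We denote its spatial part $(x_1,\dots,x_k)$ by $\Xi(H;\lambda_1,\dots,\lambda_k)$.

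\begin{corol}\label{cor:argmax}
Let $y_1,\dots,y_k$ be deterministic points at mutual distances at least $cL$. Suppose that, with probability tending to one, the random tuple $X$ maximizes
\[
\sum_jW_j(y_j+x_j)-\frac{x\cdot Hx}{2L}
\]
up to an error $o(1)$, among the tuples with $y_j+x_j\in\omega$ and $|x_j|\le L^{0.51}$. Then $X/\sqrt L$ converges in law to $\Xi(H;\lambda_1,\dots,\lambda_k)$. For $k=1$ this law is $N(0,(\lambda_1H)^{-1})$.

The same holds if $\omega$ is conditioned to have exactly $n$ points in a given set of volume $n=L^\ell$.
\end{corol}

\begin{rmq}
The restriction on the dimension comes from Lemma \ref{lem:geom}(iii). Roughly speaking, a unit cube at distance $r$ from $x$ is used by a fraction at most $r^{-(\ell-1)/4}$ of the geodesics leaving $x$. These fractions add up to order $r$ on a dyadic shell, so their squares are summable when $\ell>5$.
\end{rmq}

\subsection{Geodesics and concentration}

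Constants $C,c>0$ may change from line to line. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(L^{-N})$ for every $N$. Mecke's formula \cite[Theorem 4.1]{LP} allows union bounds over the points of $\omega$ in a region of polynomial volume. We use three inequalities.

\emph{Harris} \cite[Theorem 20.4]{LP}. Increasing events are positively correlated.

\emph{Van den Berg--Kesten} \cite{vdB}. The probability that increasing events in a bounded region occur on disjoint sets of points is at most the product of their probabilities.

\emph{Talagrand} \cite[Theorem 4.1.1]{Talagrand}. Let $\A$ be an event in a finite product space and let $t>0$. Outside a set of probability $e^{-t^2/4}/\PP(\A)$, each outcome $\omega$ admits a probability measure $\mu$ on $\A$ for which the vector $p_i=\mu\{\omega':\omega'_i\ne\omega_i\}$ has Euclidean norm $|p|\le t$. We call $p$ a \emph{potential} of $\omega$ relative to $\A$.

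The last inequality has a standard consequence. Suppose that $\PP(\mathcal E)\ge3/4$ and that $f(\omega')\le f(\omega)+\sum_ia_i(\omega)\1\{\omega_i\ne\omega_i'\}$ for $\omega,\omega'\in\mathcal E$, where $\sum_ia_i^2\le v$. Then
\begin{equation}\label{eq:conc}
\PP(\mathcal E,\ |f-\operatorname{med}f|\ge t)\le8e^{-t^2/(4v)}.
\end{equation}
Unless stated otherwise, the coordinates $\omega_i$ are the restrictions of $\omega$ to unit lattice cubes. All the geodesics involved stay in a large deterministic ball, whose complement counts as one coordinate.

Let $\sigma\le L$ be large, put $h(z)=\log(\sigma+|z|)$, and write $h_i$ for the value of $h$ at the center of the cube $i$. Let $\N_\sigma$ be the increasing event that every ball $B(z,h(z))$ meets $\omega$. It fails with probability at most $e^{-\log^3\sigma}$. Since $\alpha>1$,
\begin{equation}\label{eq:lens}
\text{inserting a point of }B\big(\tfrac{a+b}2,c|a-b|\big)\text{ in a step $(a,b)$ lowers its cost by at least }c|a-b|^\alpha.
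\end{equation}
On $\N_\sigma$, a geodesic step leaving $a$ therefore has length at most $Ch(a)$. Hence moving an endpoint $a$ by $O(h(a))$ changes $T$ by $O(h(a)^\alpha)$, and $T(x,z)\le T(x,y)+T(y,z)+Ch(y)^\alpha$.

\begin{lemm}\label{lem:repair}
Let $\omega,\omega'\in\N_\sigma$. Partition $\R^\ell$ into equal cubes of side at most one, and fix an $\omega$-geodesic from $x$ to $y$. Then $T_{\omega'}(x,y)\le T_\omega(x,y)+C\sum_ih_i^\alpha$, where the sum runs over the cubes containing an intermediate vertex that is absent from $\omega'$.
\end{lemm}

\begin{proof}
Follow the path. At the first absent vertex, skip to the last intermediate vertex in the same cube $i$, and replace this whole stretch by one point of $\omega'$ within distance $Ch_i$. Continue in the same way. Each new step has length at most $Ch_i$.
\end{proof}

Fix a large constant $A$. The powers of logarithms below do not depend on it. We say that $\omega$ is \emph{$Q$-regular} if $\omega\in\N_\sigma$ and, for all $x\in B(\sigma^A)$, $r\in[Q,L^2]$ and $u,v\in B(x,r)$,
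\[
|\Delta(u,v)|\le r(Q/r)^{9/20}\quad\text{and every geodesic from $u$ to $v$ has at most $Cr$ vertices.}
\]

\begin{lemm}\label{lem:reg}
For a suitable $C$ the following hold.
\begin{enumerate}[(a)]
\item The event $\T_\sigma$ that $\omega$ is $(\log\sigma)^C$-regular has probability at least $1-e^{-\log^2\sigma}$.
\item The probability that $\N_\sigma$ holds and $\omega$ is not $\sigma(\log\sigma)^C$-regular is at most $e^{-\sigma\log\sigma}$.
\end{enumerate}
\end{lemm}

\begin{proof}
The expected number of self-avoiding paths in $\omega$ that start in a given unit cube, have $m$ steps and cost at most $m/K$ is bounded by $e^m(\int e^{-K|z|^\alpha/\mathsf c}dz)^m$. This is at most $e^{-m}$ for a large constant $K$. So, except with probability $Cr^\ell e^{-r}$, a geodesic of cost $t$ starting in $B(x,3r)$ has at most $C(t+r)$ vertices. It remains to bound $\Delta$. Up to constants, we may take $x,u,v$ in the lattice and $r$ dyadic.

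On $\N_\sigma$ we have the crude bound $T(u,v)\le C(1+|u-v|)\log^\alpha(\sigma+r)$. This settles the pairs with $|u-v|\le\sqrt r$. For the other pairs, \eqref{eq:HN} with $\varepsilon=1/100$ fails with probability at most $e^{-r^c}$. A union bound gives (a).

For (b) we have $r\ge Q\ge\sigma$. Let $\mathcal E$ be the event that $\N_\sigma$ holds and the geodesic from $u$ to $v$ has at most $r\log^Cr$ vertices. By the crude bound, $\PP(\N_\sigma\setminus\mathcal E)\le Cr^\ell e^{-r}$. Lemma \ref{lem:repair} lets us apply \eqref{eq:conc} with $\sum a_i^2\le r\log^Cr$, and the median of $\Delta(u,v)$ is $O(r^{0.51})$. So the required bound fails on $\mathcal E$ with probability at most $8\exp(-r^{1/10}Q^{9/10}/\log^Cr)$. A union bound gives (b) when $Q/\sigma$ is a large power of $\log\sigma$.
\end{proof}

A measure $\nu$ is \emph{spread from $x$} if it is supported in $B(x,L^{3/2})$ and its image under $y\mapsto\theta_{y-x}$ has density at most $C$ on the sphere. Given $x$ and $\nu$, let $m_i$ be the $\nu$-measure of the set of $y$ whose geodesic from $x$ has a vertex in the cube $i$. Ties between geodesics are broken by a fixed rule.

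\begin{lemm}\label{lem:geom}
Let $\omega$ be $Q$-regular, with $(\log\sigma)^C\le Q\le\sigma^2$. Let $x,x'\in B(\sigma^A)$ be within distance $L^{3/2}$ of $y$.
\begin{enumerate}[(i)]
\item If $v$ is a vertex of a geodesic from $x$ to $y$ and $|v-x|\ge CQ$, then $|\theta_{v-x}-\theta_{y-x}|\le C(Q/|v-x|)^{9/40}$.
\item If $|x-x'|\le R$ and $CQ\le R\le L$, then $|\Delta(x,y)-\Delta(x',y)|\le CQ^{1/2}R^{5/6}$.
\item If $\nu$ is spread from $x$, then for all $R\ge0$,
\[
\sum_{\dist(x,i)\le R}m_i\le C(R+Q),\qquad \sum_{\dist(x,i)\ge R}h_i^{2\alpha}m_i^2\le(\log\sigma)^C\,Q\Big(\frac{Q}{R+Q}\Big)^{1/10}.
\]
\end{enumerate}
\end{lemm}

\begin{proof}
(i) Place the origin at $x$. The bounds on the number and length of steps keep the geodesic in $B(L^2)$. If $v'$ comes after $v$ and $r=\max(|v|,|v'|)$, regularity gives
\[
|v|+|v'-v|-|v'|\le3r(Q/r)^{9/20}.
\]
Hence $|v'|\ge|v|/2$. If also $|v'|\le3|v|$, then $|\theta_v-\theta_{v'}|\le C(Q/|v|)^{9/40}$. Apply this along the successive vertices at which the norm first doubles, ending with $y$, and sum the geometric series.

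(ii) If $|y-x|\le4R^{3/2}$, each term is at most $CQ^{9/20}R^{33/40}$. Otherwise choose a vertex $v$ of the geodesic from $x$ to $y$ with $R^{3/2}\le|v-x|\le2R^{3/2}$. Then
\[
T(x',y)-T(x,y)\le T(x',v)-T(x,v)=\theta_{v-x}\cdot(x-x')+O(Q^{9/20}R^{33/40}).
\]
By (i), the right side equals $|y-x'|-|y-x|$ up to an error of the same order. Now exchange $x$ and $x'$.

(iii) A geodesic from $x$, stopped at its last vertex in $B(x,R+\sqrt\ell)$, has at most $C(R+Q)$ vertices. This gives the first bound. By (i), a cube at distance $r\ge CQ$ has $m_i\le C(Q/r)^{9(\ell-1)/40}\le C(Q/r)^{9/8}$. So $\sum m_i^2\le CQ(Q/r)^{1/8}$ on the dyadic shell of radius $r$, and the second bound follows by summation.
\end{proof}

\begin{lemm}\label{lem:local}
\begin{enumerate}[(a)]
\item If a deterministic measure $\nu$ is spread from $x$, then $\int T(x,y)\,\nu(dy)$ is within $(\log L)^C$ of its median and of its mean w.o.p.
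\item There are a constant $b\ge1$ and a stationary field $W^\flat$ such that $W^\flat(x)$ depends only on $(\omega\setminus\{x\})\cap B(x,\log^bL)$ and $|W(x)-W^\flat(x)|\le1/\log L$ w.o.p.
\end{enumerate}
\end{lemm}

\begin{proof}
Take $x=0$, $\sigma=L$ and $\mathcal E=\T_L$. By Lemma \ref{lem:repair}, \eqref{eq:conc} applies with $a_i=Ch_i^\alpha m_i$, and Lemma \ref{lem:geom}(iii) gives (a). The bound $T(x,y)\le|x-y|^\alpha/\mathsf c$ lets us pass from the median to the mean.

For (b), condition on the unit cubes contained in $B(\log^bL)$, and let $W^\flat(0)$ be the conditional median of $W(0)$. The conditional probability of $\T_L$ is at least $3/4$ w.o.p. For large $b$, the remaining cubes satisfy $\sum a_i^2\le\log^{-6}L$. Apply \eqref{eq:conc} conditionally.
\end{proof}

\subsection{The exponential rate}

In this subsection and the next one, $s$ is a large parameter, $\sigma=s$ and $q=s\log s$. The symbol $\Pi$ denotes a quantity $(\log s)^C$, where $C$ may change from line to line.

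\begin{prop}\label{prop:LD}
There are $\lambda\in(0,\infty)$ and $\gamma\in(0,1)$ such that, uniformly for large $s\le\log^2L$,
\[
\log\PP(W(0)\ge s)=-\lambda s+O(s^{1-\gamma}).
\]
\end{prop}

\begin{proof}
Write $G_L(s)=\PP(W(0)\ge s)$, $\kappa=1/(20\ell)$ and $R=s^{1+\kappa}$. Let $w$ be the image of $2|u|\1_V(u)du$ under $u\mapsto\theta_u$. It has a positive density, and it differs from the image of $\nu_L$ by a measure of mass $O(1/L)$. The \emph{gain} of a finite family of pairs $(z_a,t_a)\in\R^\ell\times\R_+$, which always includes $(0,0)$, is
\[
\Gamma=\int\max_a(\theta\cdot z_a-t_a)\,w(d\theta).
\]
On $\T_s$, Lemma \ref{lem:geom}(ii) gives
\begin{equation}\label{eq:plane}
T(z,y)=T(0,y)-\theta_y\cdot z+O(\Pi R^{5/6})\qquad\text{for }|z|\le CR,\ y\in\operatorname{supp}\nu_L.
\end{equation}

\emph{Step 1. Fast paths make $W$ large.} If all $|z_a|\le CR$, then
\begin{equation}\label{eq:lower}
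G_L(\Gamma-s^{0.9})\ge\tfrac13\,\PP\big(\N_s,\ T(0,z_a)\le t_a\text{ for all }a\big).
\end{equation}
Indeed, by \eqref{eq:plane} the increasing event
\[
\int\min_a\big(t_a+T(z_a,y)\big)\,\nu_L(dy)\le\operatorname{med}F(0)-\Gamma+\tfrac12s^{0.9}
\]
contains $\T_s\cap\{W(0)\ge0\}$, so it has probability at least $1/3$. Harris' inequality and the approximate triangle inequality give \eqref{eq:lower}.

Take a single pair $(z,|z|/2)$ with $|z|=Cs$, so that $\Gamma\ge2s$. We have $T(0,z)\le|z|/2$ as soon as $O(s)$ balls of small fixed radius along $[0,z]$ are occupied. Hence
\begin{equation}\label{eq:apriori}
G_L(s)\ge e^{-Cs}.
\end{equation}

\emph{Step 2. A large value of $W$ is created in $B(R)$.} Let $\A=\T_s\cap\{W(0)\le0\}$, so that $\PP(\A)\ge1/3$. Suppose that $\omega$ is $s\Pi$-regular and has potential $p$ relative to $\A$. Averaging Lemma \ref{lem:repair} over $\omega'$ and $y$ gives $W(0)\le C\sum h_i^\alpha p_im_i\le\Pi\sqrt s\,|p|$. Harris' inequality, Lemma \ref{lem:reg}(b) and Talagrand's inequality then give
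\begin{equation}\label{eq:positive}
G_L(s)\le2\,\PP(W(0)\ge s,\ \N_s)\le e^{-s/\Pi}.
\end{equation}
By the same inequalities and \eqref{eq:apriori}, with probability at least $G_L(s)/3$ the configuration is $s\Pi$-regular, $|p|^2\le5q$ and $W(0)\ge s$. We work on this event.

Let $z_y$ be the last vertex in $B(R)$ of the geodesic from $0$ to $y$. Apply Lemma \ref{lem:repair} only to the part from $z_y$ to $y$, and apply \eqref{eq:plane} to $T_{\omega'}(z_y,y)$. After averaging, the repairs cost at most $\Pi s(s/R)^{1/20}$, by Cauchy--Schwarz and Lemma \ref{lem:geom}(iii). Therefore
\begin{equation}\label{eq:inner}
\int\max_{z\in(\omega\cup\{0\})\cap B(R)}\big(\theta\cdot z-T(0,z)\big)\,w(d\theta)\ge s-s^{1-\kappa/30}.
\end{equation}

\emph{Step 3. A finite network.} Choose an $s^{-2\kappa}$-net of the sphere with $N\le Cs^{2\kappa(\ell-1)}\le s^{0.1}$ directions. Mark a maximizer $z$ in \eqref{eq:inner} for each of them. Keeping only the marked points lowers the integral by at most $CRs^{-2\kappa}=Cs^{1-\kappa}$.

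The geodesics from $0$ to the marked points almost surely form a tree, with at most $CNR$ steps. The root, the marked points and the branch points cut it into at most $2N$ arcs. Cut the arcs further into at most $Cs^{0.6}$ pieces, each having at most $\sqrt s$ steps. Round the ends of the pieces to lattice points. For the piece $k$, let $v_k$ be the resulting displacement, and let $\tau_k$ be its cost plus $\Pi$, rounded up to an integer. Then $|v_k|,\tau_k\le\Pi\sqrt s$. The intermediate vertices of the piece certify that the passage time between its rounded ends is at most $\tau_k$, and these certificates are disjoint.

There are at most $\exp(s^{0.7})$ possibilities for this marked tree with its lattice positions and times. Put $J_k=-\log\PP(T(0,v_k)\le\tau_k)$. By the van den Berg--Kesten inequality, one of the possibilities that occur satisfies
\[
\sum_kJ_k\le-\log G_L(s)+2s^{0.7}.
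\]
Fix it. Let $(z_a,t_a)$ be the sum of the $(v_k,\tau_k)$ from the root to the marked node $a$. Then $|z_a|\le2R$, and this family has gain at least $s-Cs^{1-\kappa/30}$.

\emph{Step 4. Rescaling the network.} Let $f\in[1/3,3]$. On each arc, minimize $\sum n_kJ_k$ over $n_k\in[0,3]$, subject to $\sum n_k(v_k,\tau_k)=f\sum(v_k,\tau_k)$. An extreme minimizer has at most $\ell+1$ coordinates outside $\{0,3\}$. Rounding down, we obtain integers $n_k$ such that, on each arc,
\[
\sum n_kJ_k\le f\sum J_k,\qquad\Big|\sum(n_k-f)(v_k,\tau_k)\Big|\le\Pi\sqrt s.
\]
Rebuild the tree, using $n_k$ consecutive translates of the piece $k$. Its marked nodes $z_a'$ are within $s^{0.7}$ of $fz_a$.

Let $s'\in[s/2,2s]$, and let $L'$ satisfy $s'\le\log^2L'$. By Harris' inequality, $\N_{s'}$ and all the translated events hold together with probability at least $\frac12\exp(-f\sum J_k)$. In that case $T(0,z_a')\le ft_a+s^{0.7}$ for every $a$. With $\gamma=\kappa/40$, \eqref{eq:lower} applied to $(L',s')$ gives
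\[
G_{L'}(fs-s^{1-\gamma})\ge G_L(s)^f\exp(-s^{1-\gamma}).
\]
Choose $f$ with $fs-s^{1-\gamma}=s'$. Using \eqref{eq:apriori}, and then exchanging the two pairs, we get
\[
\Big|\frac{\log G_{L'}(s')}{s'}-\frac{\log G_L(s)}{s}\Big|\le Cs^{-\gamma}.
\]
Summation along dyadic scales yields a finite $\lambda$ and the stated error term. Finally, $\lambda=0$ would contradict \eqref{eq:positive}.
\end{proof}

\subsection{The ratio limit}

From now on $s=\log L$. With $b$ as in Lemma \ref{lem:local}, let $D=[0,\lceil s^{b+1}\rceil)^\ell$, and assume $A\ge b+4$. We write $t\asymp s$ when $t/s$ ranges over an arbitrary fixed compact subset of $(0,\infty)$. Constants may depend on that set.

\begin{prop}\label{prop:ratio}
Uniformly for $t\asymp s$ and bounded $u$,
\[
\frac{\PP(\max_{\omega\cap D}W\ge t+u)}{\PP(\max_{\omega\cap D}W\ge t)}\longrightarrow e^{-\lambda u},
\]
and the denominator equals $\exp(-\lambda t+o(s))$.
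\end{prop}

It is convenient to freeze the measure. Put
\[
M=\max_{x\in\omega\cap D}\Big(\operatorname{med}F(0)-\int T(x,y)\,\nu_L(dy)\Big),\qquad G(t)=\PP(M\ge t).
\]
On $\T_L$ the expression being maximized is $W(x)+o(1)$, uniformly on $D$. To see this, use the first part of \eqref{eq:nu} for the Euclidean distance and the second part for $\Delta$. On $\N_s$ the expression changes by at most $\Pi$ when $x$ moves by $O(\log s)$. Proposition \ref{prop:LD}, Harris' inequality and a union bound over $D\cap\mathbb Z^\ell$ now give
\begin{equation}\label{eq:LDM}
G(t)=\exp\big(-\lambda t+O(s^{1-\gamma})\big),\qquad0\le t\le Cs.
\end{equation}
It therefore suffices to prove the ratio limit for $G$. In the rest of this subsection, the masses $m_i$ refer to $\nu_L$ and to the point $x$ that attains $M$.

\subsubsection{Gaussian variables in the Poisson process}
Let $\eta=1/\lceil(\log s)^{\alpha+2}\rceil$. The cubes of the grid of side $\eta$ that lie in $B(s^{b+4})$ are called \emph{cells}. A \emph{star} in a cell with center $z$ is a set of $2\ell$ points
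\[
z+\rho u_1,\dots,z+\rho u_{2\ell},\qquad\rho=\varepsilon_0\eta\exp(g/\log s).
\]
Here $\varepsilon_0$ is a small constant, and $g$ is a standard Gaussian variable conditioned on $|g|\le\log s$. The shape $(u_k)$ is uniform on a small piece of the sphere $\sum|u_k|^2=2\ell$, around the tuple formed by the basis vectors and their opposites. Thus $|u_k|\le2$, and $\max_ku_k\cdot\theta\ge2c_0$ for every unit vector $\theta$, where $c_0=1/(4\sqrt\ell)$.

When the cell is scaled to unit size, a star has density at most $C\log s$ in $\R^{2\ell^2}$. Hence the law of $\omega$ in a cell dominates $\pi_0$ times the law of a star, where $\pi_0=c\eta^{2\ell^2}/\log s$. Move this part of the law onto the empty configuration, in every cell. We call the resulting process $\xi$ the \emph{skeleton}. Its restrictions to different unit cubes are independent.

Give each cell $j$ an independent variable $g_j$, and an independent variable $\zeta_j$ made of a shape and a switch. The switch is on with probability $\pi=\pi_0/(\pi_0+e^{-\eta^\ell})\ge1/\Pi$. We recover $\omega$ by placing the corresponding star in each cell that is empty in $\xi$ and whose switch is on.

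Let $\N'$ be the event that every ball $B(z,h(z))$ contains a point at distance more than $\eta/4$ from all cell centers. It is increasing in $\omega$ and has probability $1-o(1)$. It depends only on $\xi$, and it implies $\N_s$.

\begin{lemm}\label{lem:convex}
Fix $\xi\in\N'$ and $\zeta$. Then $M$ is a convex function of $g$ on the cube $\mathcal I=\{g:\max_j|g_j|\le\log s\}$. Changing one coordinate from $g_j$ to $g_j'$ changes $M$ by at most $\min(1,|g_j-g'_j|)$. If $g,g+v\in\mathcal I$ and all $v_j\ge0$, then
\[
M(g+v)\ge M(g)+\Pi^{-1}\sum_{j\text{ a star}}v_jm_j,
\]
where $m_j$ is the mass through the cell $j$ at the value $g$.
\end{lemm}

\begin{proof}
Regard a path as a sequence of labelled points, which move with $g$. An \emph{outer step} joins a point $z+\rho u_k$ of a star to a point outside that star. Let $z'$ be this second point, or the center of its own star if it belongs to one. Put $d=|z'-z|$, so that $d\ge\eta/2$ and $\rho\le C\varepsilon_0d$. Call a self-avoiding path \emph{admissible} if $d\le C\log s$ and $u_k\cdot\theta_{z'-z}\ge c_0$ at every star end of every outer step. This condition does not involve $g$.

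Geodesics are admissible. The bound on $d$ follows from $\N_s$. If the other condition failed, we could insert a point $z+\rho u_{k'}$ with $u_{k'}\cdot\theta_{z'-z}\ge2c_0$. This would save at least $c\rho d^{\alpha-1}-C\rho^\alpha$, which is positive for small $\varepsilon_0$.

Use the variables $\log\rho_j$. At each star end $j$ of an admissible outer step, the cost $f$ of the step satisfies
\[
-C\rho_jd^{\alpha-1}\le\partial_jf\le-c\rho_jd^{\alpha-1}.
\]
Its Hessian is bounded above by the diagonal matrix with entries $\partial_jf+C\rho_j^2d^{\alpha-2}$. The steps inside the star $j$ cost a bounded multiple of $\rho_j^\alpha$. Each visited star has an outer step, since the support of $\nu_L$ is far from all cells. For small $\varepsilon_0$, the cost of an admissible path is therefore concave. Its derivative at a visited star lies between $-C\eta(\log s)^{\alpha-1}\ge-1/2$ and $-c\eta^\alpha$.

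Minima over paths and integrals over $y$ preserve concavity, and the labelled set $\omega\cap D$ does not depend on $g$. So $M$ is convex. The other assertions follow from the derivative bounds, since $\log\rho_j$ is an affine function of $g_j$ with slope $1/\log s$.
\end{proof}

We now remove the truncation of $g$. Let $\tilde g_j$ be independent standard Gaussian variables. Take $g_j=\tilde g_j$ when $|\tilde g_j|\le\log s$, and sample $g_j$ independently otherwise. Define
\[
\widetilde M=\min_{g'\in\mathcal I}\big(M(g')+\|\tilde g-g'\|_1\big),\qquad S=\sum_j(1+|\tilde g_j|)\1\{|\tilde g_j|>\log s\},
\]
with $\widetilde M=-\infty$ outside $\N'$. On $\N'$, Lemma \ref{lem:convex} shows that $\widetilde M$ is convex in $\tilde g$, that $\widetilde M\le M+S$, and that $\widetilde M=M$ if $S=0$.

The variable $S$ is independent of $(\xi,\zeta,g)$. The number of cells is polynomial in $s$, so $\E[e^{KS};S>0]=O(s^{-N})$ for all fixed $K$ and $N$. By Harris' inequality, $\widetilde G(t)=\PP(\widetilde M\ge t)$ satisfies
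\begin{equation}\label{eq:sandwich}
(1-o(1))\,G(t)\le\widetilde G(t)\le\E\,G(t-S).
\end{equation}
In particular \eqref{eq:LDM} also holds for $\widetilde G$.

\subsubsection{The Gaussian variables take part in the deviation}
Fix $t\asymp s$ and put
\[
Y=\min(\max(\widetilde M,0),10t),\qquad Y_1=\E[Y\mid\xi],\qquad Y_2=\E[Y\mid\xi,\zeta].
\]

\begin{lemm}\label{lem:part}
There is $d_2\ge s/\Pi$ such that $\PP(Y_2\ge t-d_2)=o(\widetilde G(t))$, uniformly for $t\asymp s$.
\end{lemm}

\begin{proof}
By \eqref{eq:LDM} for $\widetilde G$, we have $\E e^{\lambda Y}\le\exp(Cs^{1-\gamma})$. Let $\mathcal F$ be generated either by $\xi$ or by $(\xi,\zeta)$, and let $\mathcal E\in\mathcal F$. Suppose that, given $\mathcal F$ and on $\mathcal E$, the remaining variables can be given a law $\QQ$ with $\E_\QQ Y\ge y$ whose density has second moment at most $e^a$. The relative entropy of $\QQ$ is then at most $a$. Jensen's inequality gives $\E[e^{\lambda Y}\mid\mathcal F]\ge e^{\lambda y-a}$, and so
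\begin{equation}\label{eq:tilt}
\PP(\mathcal E)\le\exp(-\lambda y+a+Cs^{1-\gamma}).
\end{equation}

We first dispose of exceptional outcomes. Call a unit cube \emph{crowded} if more than $c_1/\eta$ points of $\omega$ lie within distance one of it, where $c_1$ is a small constant. This has probability at most $e^{-c_1/\eta}$, and these events have finite range of dependence. Since $1/\eta\gg\log s$, the ball $B(s^{b+3})$ contains more than $C\eta q$ crowded cubes with probability at most $e^{-q}$.

An outcome in $\N'$ is \emph{good} if this bound on crowded cubes holds, $\omega$ is $s\Pi$-regular, $\widetilde M<10t$ and $S=0$. On $\N'$ the first three conditions fail with probability at most $e^{-9\lambda t}$. We discard the $\mathcal F$-event, of probability at most $e^{-5\lambda t}$, on which their conditional failure probability exceeds $e^{-4\lambda t}$. By Cauchy--Schwarz they then fail with probability at most $e^{-\lambda t}$ under any $\QQ$ with $a\le\lambda t$. The laws used below shift each $\tilde g_j$ by at most one, so $\QQ(S>0)=O(s^{-N})$ for every $N$. Outcomes that are not good therefore contribute $o(1)$ to each expectation below. We set all the masses $m$ to zero on these outcomes and on $\{M<0\}$.

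\emph{Step 1. The skeleton alone does not reach the level $t$.} Since $\E Y\le Cs^{1-\gamma}$, the set $\A=\{\xi\in\N':Y_1\le t/4\}$ has probability at least $1/2$. After discarding an event of probability $e^{-q}$, the skeleton has a potential $p$ relative to $\A$ with $|p|^2\le5q$.

Suppose that $Y_1\ge3t/4$. Compare $\xi$ with $\xi'\in\A$, keeping $\zeta$ and $\tilde g$ fixed. Use Lemma \ref{lem:repair}, and replace the center by a nearby point of $\xi'\cap D$ if it is absent. Averaging gives
\[
t/3\le C\sum_ih_i^\alpha p_i\,\E[m_i\mid\xi].
\]
On a good outcome, each of the following three groups of cubes contributes at most $t/20$ to $C\sum h_i^\alpha p_im_i$.
\begin{itemize}
\item The cubes at distance more than $R_0$ from the center, if $R_0/s$ is a large power of $\log s$. This follows from Cauchy--Schwarz and Lemma \ref{lem:geom}(iii).
\item The other cubes with $p_i<p_*$, if $1/p_*$ is a still larger power of $\log s$. Their masses add up to at most $CR_0$.
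\item The crowded cubes in $B(s^{b+3})$, because $\eta q(\log s)^\alpha=o(s)$.
\end{itemize}
Let $U$ be the set of cubes in $B(s^{b+3})$ with $p_i\ge p_*$. It depends only on $\xi$, it has at most $s\Pi$ elements, and
\begin{equation}\label{eq:U}
\E\Big[\sum_{i\in U\text{ not crowded}}m_i\ \Big|\ \xi\Big]\ge s/\Pi.
\end{equation}

A geodesic that visits an uncrowded cube has a step of length at least $\eta/c_1$ starting within distance one of it. Each step is obtained in this way from at most $C$ cubes. For small $c_1$, the ball in \eqref{eq:lens} for this step contains a cell. That cell is empty, because the path is a geodesic. Turning its switch on saves at least $c\eta^\alpha$ on the step, and savings on different steps add up.

Let $\QQ$ raise the probability of the switches from $\pi$ to $(1+\delta)\pi$ in the cells within distance $C\log s$ of $U$. There are at most $s\Pi$ such cells, so $a\le\delta^2s\Pi$. We realize $\QQ$ by turning on further switches independently, which only adds points. Then \eqref{eq:U} gives $\E_\QQ Y\ge Y_1+\delta s/\Pi-o(1)$.

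Take $1/\delta$ to be a large power of $\log s$. We get $\lambda\E_\QQ Y-a\ge\lambda(Y_1+2d_1)$ for a deterministic $d_1\in[s/\Pi,t/4]$. Adding the discarded events to \eqref{eq:tilt},
\[
\PP(Y_1\ge t-d_1)\le\exp(-\lambda t-\lambda d_1+Cs^{1-\gamma})=o(\widetilde G(t)).
\]

\emph{Step 2. Neither do the skeleton and $\zeta$ together.} Suppose that $Y_1<t-d_1$ and $Y_2\ge t-d_1/2$. Given $\xi$, the set of $\zeta'$ with $Y_2(\xi,\zeta')\le Y_1+1$ has probability at least $1/(10t+1)$, by Markov's inequality. Take the cells as coordinates. After discarding an event of probability $e^{-q}$, the variable $\zeta$ has a potential $p$ relative to this set with $|p|^2\le5q$.

Only points of stars can disappear when $\zeta$ changes. Lemma \ref{lem:repair}, applied to the grid of side $\eta$, therefore gives
\[
\sum_{j\text{ a star}}p_j\,\E[m_j\mid\xi,\zeta]\ge d_1/\Pi.
\]
Let $\QQ$ shift $\tilde g$ by $\delta p$. Then $a=\delta^2|p|^2\le5\delta^2q$, and Lemma \ref{lem:convex} gives $\E_\QQ Y\ge Y_2+\delta s/\Pi-o(1)$. As before, a suitable $\delta$ gives $\lambda\E_\QQ Y-a\ge\lambda(Y_2+2d_2)$ for a deterministic $d_2\in[s/\Pi,d_1/2]$. By \eqref{eq:tilt}, the event $\{Y_1<t-d_1,\ Y_2\ge t-d_2\}$ has probability $o(\widetilde G(t))$. Together with Step 1, this proves the lemma.
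\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Let $\mathsf N$ be the standard normal distribution function. Ehrhard's inequality \cite{Ehrhard} states that $K\mapsto\mathsf N^{-1}(\PP(\tilde g\in K))$ is concave under Minkowski combinations of convex sets. Write
\[
G_*(u)=\PP(\widetilde M\ge u\mid\xi,\zeta)=1-\mathsf N(\psi(u)).
\]
Since $\widetilde M$ is convex in $\tilde g$, the function $\psi$ is concave and nondecreasing.

Let $\PP^*$ be the law of $(\xi,\zeta)$ given $\widetilde M\ge t$. Its density is $G_*(t)/\widetilde G(t)$. By Lemma \ref{lem:part} and \eqref{eq:LDM}, the event
\[
\mathcal E=\{Y_2<t-d_2,\ G_*(t)\ge e^{-2\lambda t}\}
\]
satisfies $\PP^*(\mathcal E)\to1$. On $\mathcal E$ we have $\psi(t)\le C\sqrt s$. Markov's inequality gives $1-G_*(t-d_2/2)\ge d_2/(2t)$, so that $\psi(t-d_2/2)\ge-\sqrt s$. By concavity, the left derivative satisfies
\[
0\le\psi'(t)\le C\sqrt s/d_2\le\Pi/\sqrt s,
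\]
and $\psi(t+u)\le\psi(t)+\psi'(t)u$ for every real $u$. The function $\log(1-\mathsf N)$ is decreasing and has second derivative at least $-1$. Hence there is a random number $\lambda_*\ge0$ such that, on $\mathcal E$,
\[
G_*(t+u)\ge G_*(t)\exp(-\lambda_*u-\Pi u^2/s)\qquad\text{for all }u\in\R.
\]
Taking expectations,
\begin{equation}\label{eq:key}
\frac{\widetilde G(t+u)}{\widetilde G(t)}\ge e^{-\Pi u^2/s}\,\E^*\big[e^{-\lambda_*u};\mathcal E\big].
\end{equation}

First take $u=\pm s^{1-\gamma/2}$. By \eqref{eq:LDM} we obtain $\E^*[e^{-(\lambda_*-\lambda)u};\mathcal E]\le\exp(\Pi s^{1-\gamma})$. Markov's inequality then shows that $\lambda_*\to\lambda$ in $\PP^*$-probability. Next take $u$ bounded. Now \eqref{eq:key} gives $\widetilde G(t+u)/\widetilde G(t)\ge e^{-\lambda u}-o(1)$, uniformly for $t\asymp s$. The same bound for the pair $(t+u,-u)$ is the reverse inequality. This proves the ratio limit for $\widetilde G$.

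By iteration, $\widetilde G(t-u)\le Ce^{2\lambda u}\widetilde G(t)$ for $0\le u\le t/2$. So \eqref{eq:sandwich} gives
\[
\widetilde G(t)-G(t)\le C\widetilde G(t)\,\E[e^{2\lambda S};S>0]+\PP(S>t/2)=o(\widetilde G(t)).
\]
Thus $G(t)/\widetilde G(t)\to1$, which finishes the proof.
\end{proof}

\subsection{Convergence of the extremes}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the block method of extreme value theory \cite{LLR}. Let $u_L=\inf\{t:G(t)\le|D|L^{-\ell/2}\}$. Then $u_L\sim\ell s/(2\lambda)$, and Proposition \ref{prop:ratio} gives, for fixed $v$,
\begin{equation}\label{eq:block}
\PP\big(\max_{\omega\cap D}W>u_L+v\big)=(1+o(1))\,|D|L^{-\ell/2}e^{-\lambda v}.
\end{equation}
By Lemma \ref{lem:local}, the same holds for $W^\flat$.

Cover $\sqrt LI_i$ by $(1+o(1))|I_i|L^{\ell/2}/|D|$ translates of $D$. Harris' inequality and \eqref{eq:block} give the lower bound in the theorem. For the upper bound, pack translates of $D$ into the cubes $\sqrt LI_i$, at mutual distances at least $3s^b$. Their number has the same asymptotics, because the side of $D$ is at least $s^{b+1}$. The maxima of $W^\flat$ over these translates are independent, which gives the upper bound.
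\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:argmax}]
We may replace $W_j$ by $W_j^\flat$. The $k$ fields then depend on the disjoint balls $B(y_j,2L^{0.51})$, so they are independent. Subtract from each field its level $u_L$.

By iterating Proposition \ref{prop:ratio}, the maximum of the $j$th field over a cube of side $\sqrt L$ exceeds $v$ with probability at most $Ce^{-\lambda_jv/2}$, for $0\le v\le Ks$ and any fixed $K$. Take $K$ large and sum over such cubes. For every $\delta>0$, the supremum of the field minus $\delta|x_j|^2/L$ is bounded above in probability. Its supremum over $|x_j|\ge R\sqrt L$ tends to $-\infty$ in probability as $L\to\infty$ and then $R\to\infty$. Since $H$ is positive definite, $X/\sqrt L$ is tight.

Partition a bounded region into small cubes. By Theorem \ref{thm:main}, the maxima over these cubes converge jointly to those of the limiting Poisson processes. The quadratic form is nearly constant on each product of cubes. The limiting problem has a unique maximizer, with a positive gap to all other tuples. Letting the mesh tend to zero proves the convergence.

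For $k=1$, the points $(x,v-\frac12x\cdot Hx)$ form a Poisson process with intensity $e^{-\lambda_1x\cdot Hx/2}\,dx\,\lambda_1e^{-\lambda_1v}\,dv$. This is a product measure. So the position of the highest point has density proportional to $e^{-\lambda_1x\cdot Hx/2}$.

Finally, the conditioning event has probability at least $c/\sqrt n$, so statements that hold w.o.p.\ remain true. The balls $B(y_j,2L^{0.51})$ have volume $o(n)$. By the Poisson approximation of the binomial law, conditioning changes the law of $\omega$ in these balls by $o(1)$ in total variation.
\end{proof}

\section{Applications}\label{sec:app}

We now reduce the two barycenter problems to Corollary \ref{cor:argmax}. Throughout this section $\sigma=L$, and $\Lambda$ denotes a quantity $(\log L)^C$. Fix $\varepsilon=10^{-3}$. The following facts hold w.o.p.\ in $B(CL)$, by \eqref{eq:HN}, Lemma \ref{lem:geom}(ii) and Poisson concentration.
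\begin{enumerate}[(F1)]
\item We have $|\Delta|\le L^{1/2+\varepsilon}$.
\item Moving either argument of $\Delta$ by $O(L^{0.51})$ changes it by at most $L^{0.43}$.
\item Each cube of the grid of side $L^{1/3}$ contains $(1+O(L^{-0.9}))L^{\ell/3}$ points.
\end{enumerate}

\subsection{Sums over the sample}

In the empirical objective, the same points serve as endpoints and as vertices of the paths. The next lemma shows that this dependence is harmless.

\begin{lemm}\label{lem:sum}
Let $\varphi$ be a deterministic function supported in $B(CL)$, with $|\varphi|\le C$. Then w.o.p., for all $x\in\omega\cap B(CL)$,
\[
L^{-\ell}\Big|\sum_{y\in\omega}\Delta(x,y)\varphi(y)-\int\Delta(x,y)\varphi(y)\,dy\Big|\le\Lambda/L.
\]
\end{lemm}

\begin{proof}
By Mecke's formula we may fix $x$. Color the points independently and uniformly with $N=\lceil L^2\rceil$ colors. Let $\Delta^a$ be computed without the points of color $a$. Given the other points, those of color $a$ form a Poisson process of intensity $1/N$, and $|\Delta^a|\le\Lambda L$ w.o.p. Bernstein's inequality gives, w.o.p.\ and for every $a$,
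\[
\Big|\sum_{y\text{ of color }a}\Delta^a(x,y)\varphi(y)-\frac1N\int\Delta^a(x,y)\varphi(y)\,dy\Big|\le\Lambda L^{\ell/2}.
\]
These errors add up to at most $\Lambda L^{\ell/2+2}\le\Lambda L^{\ell-1}$.

By Lemma \ref{lem:repair}, $\Delta^a-\Delta$ lies between $0$ and $\Lambda$ times the number of intermediate vertices of color $a$ on the geodesic. Geodesics have at most $CL$ vertices. So replacing $\Delta^a$ by $\Delta$ in all the integrals costs at most $\Lambda L^{\ell-1}$. In the sums it costs $\Lambda$ times the number of pairs $(y,v)$ in which $v$ is an intermediate vertex of the geodesic to $y$ and has the color of $y$. Given $\omega$, this number has mean $O(L^{\ell-1})$, so it is $O(L^{\ell-1})$ with conditional probability at least $1/2$. The claimed inequality does not involve the colors. Its failure probability is therefore at most twice that of the events excluded above.
\end{proof}

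\subsection{Fermat distances}

Let $\mathcal K\subset\R^\ell$ be a convex body, scaled to have volume one, and let $\mathbb X_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ uniform sample from it. Let $d_{n,\alpha}(x,y)$ be the least value of $\sum|z_{i+1}-z_i|^\alpha$ over the paths from $x$ to $y$ in $\mathbb X_n$. As in \cite{GJSS}, an empirical $k$-mean is a minimizer $b_n\in\mathbb X_n^k$ of
\[
\sum_{i=1}^n\min_{j\le k}d_{n,\alpha}(b_j,X_i)^2.
\]
The population Fermat distance is Euclidean here, so the population objective is
\[
\Phi(b)=\int_{\mathcal K}\min_j|u-b_j|^2\,du.
\]
Let $\beta$ be a minimizer, and write the Voronoi cell of $\beta_j$ in $\mathcal K$ as $\beta_j+V_j$. Each $V_j$ is a convex body with barycenter $0$. Put $\lambda_j=\lambda(\ell,\alpha,V_j)$.

\begin{thm}\label{thm:fermat}
Let $\ell\ge6$ and $\alpha>1$. Assume that $\beta$ is the only minimizer of $\Phi$ up to relabelling, and that the Hessian $H$ of $\Phi$ at $\beta$ is positive definite. There are deterministic $a_n$ with $|a_n-\beta|\le n^{-1/(2\ell)+o(1)}$ such that any measurable choice of $b_n$, labelled so as to be closest to $\beta$, satisfies
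\[
n^{1/(2\ell)}(b_n-a_n)\ \Longrightarrow\ \Xi(H;\lambda_1,\dots,\lambda_k).
\]
For $k=1$ the assumptions on $\beta$ always hold, and the limit is $N(0,(2\lambda_1)^{-1}I)$. If $k=1$ and $\mathcal K$ is centrally symmetric, one can take $a_n=\beta$.
\end{thm}

\begin{rmq}
Requiring the centers to be sample points costs a displacement of order $n^{-1/\ell}$ only. The much larger scale $n^{-1/(2\ell)}$ is due to learning the metric.
\end{rmq}

\begin{rmq}
The proof gives $|a_n-\beta|\le CL^{-1}\sup_{|y|\le CL}|\E\Delta(0,y)|$, with $L=n^{1/\ell}$. Any bound $\E\Delta(0,y)=o(|y|^{1/2})$ would therefore allow $a_n=\beta$ in all cases. Such a bound is proved in \cite{AB} for metrics given by bounded local random densities, a class that does not contain the present model.
\end{rmq}

\begin{proof}[Proof of Theorem \ref{thm:fermat}]
Let $L=n^{1/\ell}$. Then $L\mathbb X_n$ has the law of $\omega\cap L\mathcal K$, conditioned to have $n$ points. All the estimates below hold w.o.p., so they survive this conditioning. Put $o_j=L\beta_j$. For tuples with $o_j+x_j\in\omega\cap L\mathcal K$, let
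\[
\Psi(x)=L^{-\ell-1}\sum_{y\in\omega\cap L\mathcal K}\min_jT(o_j+x_j,y)^2.
\]
The tuple $\hat x=L(b_n-\beta)$ minimizes the same expression, with paths restricted to $L\mathcal K$.

\emph{Step 1. The boundary.} Restricting the paths can only increase $\Psi$. Suppose that a center $z$ is at distance at least $cL$ from the boundary of $L\mathcal K$, and that $y$ is at distance at least $\Lambda$ from it. Apply Lemma \ref{lem:geom}(i) from $y$. The vertices of the geodesic outside $B(y,\Lambda)$ lie in a cone with apex $y$, axis $z-y$ and aperture $o(1)$. By regularity they are within $|z-y|+o(L)$ of $y$. By convexity the geodesic stays in $L\mathcal K$.

The remaining points $y$ form a fraction $O(L^{-2/3})$ of the sample, by (F3). Each is within $C\Lambda$ of a sample point of the previous kind, so the restriction increases its passage time by at most a power of $\log L$. Thus the restriction changes $\Psi(x)$ by $o(1)$ when $|x|\le cL$, and $\Psi(\hat x)\le\Psi(x)+o(1)$ for all such $x$. By (F1) and (F3), $\Psi(x)/L-\Phi(\beta+x/L)\to0$ uniformly. Hence $\hat x=o(L)$.

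\emph{Step 2. The scale of $\hat x$.} Let $\varphi_j(y)$ be the weight $\varphi_L$ of the body $V_j$, evaluated at $y-o_j$. Suppose that $f_j(y)=|y-o_j|+O(R)$ and $|\delta_j(y)|\le\delta\le R$, where $R\ge L^{1/3}$. Then
\begin{equation}\label{eq:lin}
L^{-\ell-1}\sum_y\Big[\min_j(f_j+\delta_j)^2-\min_jf_j^2\Big]=L^{-\ell}\sum_j\sum_y\delta_j(y)\varphi_j(y)+O(\delta R/L).
\end{equation}
Indeed, both minima are attained at the index of the Voronoi cell of $y$, unless $y$ is within $O(R)$ of a bisector. Such points form a fraction $O(R/L)$ of the sample, and each has a bracket of size $O(\delta L)$. Also, by the definition of $W_j$,
\begin{equation}\label{eq:Wj}
L^{-\ell}\int\Delta(o_j+x_j,y)\varphi_j(y-x_j)\,dy=\text{const}-W_j(o_j+x_j).
\end{equation}
Here and below, const denotes a quantity that does not depend on $x$.

Write $r_j=|o_j+x_j-y|$, and apply \eqref{eq:lin} with $f_j=r_j$ and $\delta_j=\Delta(o_j+x_j,\cdot)$. By Bernstein's inequality on a fine net, $L^{-\ell-1}\sum_y\min_jr_j^2=L\Phi(\beta+x/L)+o(1)$ uniformly in $x$. For the other term use Lemma \ref{lem:sum}, \eqref{eq:nu} and \eqref{eq:Wj}, together with the bound $|W_j|\le\Lambda$ from Lemma \ref{lem:local}(a). We obtain
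\begin{equation}\label{eq:crude}
\Psi(x)=\text{const}+L\Phi(\beta+x/L)+O\big(L^{2\varepsilon}+|x|L^{-1/2+\varepsilon}\big).
\end{equation}
Compare $\hat x$ with the sample points closest to the $o_j$. Since $H$ is positive definite, $|\hat x|\le CL^{1/2+\varepsilon}$.

\emph{Step 3. An expansion with error $o(1)$.} Now let $|x_j|\le2L^{0.51}$, and write $\Delta_j=\Delta(o_j,\cdot)$. Apply \eqref{eq:lin} with $f_j=r_j+\Delta_j$ and $\delta_j=\Delta(o_j+x_j,\cdot)-\Delta_j$. By (F2) we may take $\delta=L^{0.43}$. Lemma \ref{lem:sum}, \eqref{eq:nu} and \eqref{eq:Wj} give
\begin{equation}\label{eq:fine}
\Psi(x)=\text{const}+\Psi_1(x)+\Psi_2(x)-\sum_jW_j(o_j+x_j)+O(L^{-0.06}),
\end{equation}
where
\[
\Psi_1(x)=L^{-\ell-1}\sum_y\min_j(r_j+\Delta_j)^2,\qquad\Psi_2(x)=-L^{-\ell}\sum_j\int\Delta_j(y)\varphi_j(y-x_j)\,dy.
\]
These two functions are defined and Lipschitz on the whole range $|x_j|\le2L^{0.51}$.

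Almost everywhere, $L\nabla_j\Psi_1$ is the sum of $2L^{-\ell}(r_j+\Delta_j)\nabla r_j$ over the points $y$ at which the index $j$ attains the minimum. Near a face common to the cells of $o_j$ and $o_i$,
\[
(r_j+\Delta_j)^2=|y-o_j|^2-2(y-o_j)\cdot x_j+2|y-o_j|\Delta_j(y)+O(L^{1.02}).
\]
By (F2), the region where $j$ wins is obtained from $o_j+LV_j$ by moving each point $y$ of that face outward by $\tau_{ij}(y)+O(L^{0.43})$, where
\[
\tau_{ij}(y)=\frac{(y-o_j)\cdot x_j-(y-o_i)\cdot x_i+|y-o_j|\,(\Delta_i-\Delta_j)(y)}{|o_i-o_j|}.
\]
This description can fail only within $O(L^{0.51})$ of two distinct bisectors, or of a bisector and the boundary. That set has relative volume $O(L^{-0.98})$, because each bisector passes through the interior of the convex body.

By (F2) and (F3), we can replace the sum by an integral with error $O(L^{0.43})$. Since $V_j$ has barycenter $0$, we get
\[
L\nabla_j\Psi_1=2L^{-\ell}\Big[\int_{o_j+LV_j}\big(x_j-\Delta_j(y)\theta_{y-o_j}\big)dy+\sum_{i\ne j}\int_{\text{face }ij}\tau_{ij}(y)(o_j-y)\,dS(y)\Big]+O(L^{0.43}).
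\]
The terms linear in $x$ add up to $(Hx)_j$. Indeed, the same computation with $\Delta=0$ gives the Hessian of $\Phi$, as in \cite{Pollard82}. Next, let $D\varphi_j$ be the distributional gradient of $\varphi_j$, a measure of total variation $O(L^{\ell-1})$. By (F2),
\[
L\nabla_j\Psi_2=L^{1-\ell}\int\Delta_j(y+x_j)\,D\varphi_j(dy)=L^{1-\ell}\int\Delta_j(y)\,D\varphi_j(dy)+O(L^{0.43}).
\]
Altogether, $L\nabla(\Psi_1+\Psi_2)=Hx+Z+O(L^{0.43})$, where $Z$ does not depend on $x$.

\emph{Step 4. Conclusion.} Each coordinate of $Z$ is a finite sum of terms $\pm\int\Delta_i\,d\nu$ with $\nu$ deterministic. Each $\nu$ is dominated by the normalized volume and surface measures of convex bodies that contain $o_i$ well inside, so it is spread from $o_i$. Lemma \ref{lem:local}(a) gives $|Z-\E Z|\le\Lambda$, and \eqref{eq:HN} gives $|\E Z|\le L^{1/2+o(1)}$.

Put $a=-H^{-1}\E Z$. Integrating the gradient, \eqref{eq:fine} becomes
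\[
\Psi(x)=\text{const}+\frac{(x-a)\cdot H(x-a)}{2L}-\sum_jW_j(o_j+x_j)+O(L^{-0.06}).
\]
Corollary \ref{cor:argmax}, with $y_j=o_j+a_j$ and $X=\hat x-a$, proves the theorem with $a_n=\beta+a/L$. For $k=1$ we have $H=2I$. If moreover $\mathcal K$ is centrally symmetric, reflection through $o_1$ shows that $\E Z=0$.
\end{proof}

\subsection{First passage percolation}

Consider the ball of the Euclidean model,
\[
\mathcal B(t)=\{y\in\omega:T(0,y)\le t\},
\]
with the metric $T$ and the uniform measure. Let $b_t$ be a barycenter, that is, a minimizer of $\sum_{y\in\mathcal B(t)}T(x,y)^2$ over $x\in\mathcal B(t)$. The lattice version of this point is studied at scale $t$ in \cite{GJSS}. In the Euclidean model we can identify its fluctuations, and no centering is needed.

\begin{thm}\label{thm:fpp}
Let $\ell\ge6$ and $\alpha>1$. Let $v_\ell$ be the volume of $B(1)$ and let $\lambda=\lambda(\ell,\alpha,B(1))$. Then, as $t\to\infty$,
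\[
\frac{b_t}{\sqrt t}\ \Longrightarrow\ N\Big(0,\frac1{2\lambda v_\ell}I\Big).
\]
\end{thm}

\begin{proof}
We follow the previous proof with $L=t$, $k=1$, $o_1=0$, $V_1=B(1)$ and $H=2v_\ell I$, the sums being taken over $\mathcal B(L)$. There is no conditioning and no restriction on paths. The only new feature is that the domain is random.

By (F1) and (F3), $\mathcal B(L)$ and $\omega\cap B(L)$ differ by $O(L^{\ell-1/2+\varepsilon})$ points. Also $T(x,y)^2-T(0,y)^2=O(L(|x|+L^{1/2+\varepsilon}))$. Exchanging the two sets in $\Psi(x)-\Psi(0)$ therefore costs no more than the error term in \eqref{eq:crude}. So \eqref{eq:crude} holds with quadratic term $v_\ell|x|^2/L$, and $|b_L|\le CL^{1/2+\varepsilon}$.

In the second use of \eqref{eq:lin}, the same exchange costs $O(L^{0.43-1/2+\varepsilon})$. Hence \eqref{eq:fine} holds, with $\Psi_1$ summed over $\mathcal B(L)$.

By (F2), the region $\{T(0,\cdot)\le L\}$ is obtained from $B(L)$ by moving each boundary point $y$ outward by $-\Delta(0,y)+O(L^{0.43})$. In $L\nabla\Psi_1$, the integrals over faces are thus replaced by
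\[
2L^{-\ell}\int_{|y|=L}\Delta(0,y)\,y\,dS(y).
\]
This is again a combination of integrals against measures spread from $0$. So $|Z-\E Z|\le\Lambda$ w.o.p., and $\E Z=0$ by symmetry. For $|x|\le2L^{0.51}$ we conclude that
\[
\Psi(x)=\text{const}+v_\ell|x|^2/L-W(x)+o(1),
\]
and Corollary \ref{cor:argmax} gives the result.
\end{proof}

\end{document}
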